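# Identifying Zero-Lag Source Correlations from MEG/EEG Despite Unknown Local Background Activity

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent neural sources produce correlated MEG/EEG recordings, and genuine zero-lag coupling is commonly discarded along with this leakage. This paper gives general conditions under which the two can be separated exactly. We treat EEG in a head with known piecewise constant conductivity, and MEG in a spherical head (where only tangential currents are visible), with the covariance given on an open sensor patch.

An explicit differential operator removes the contribution of every uncorrelated source distribution. As a consequence, if correlated activity is confined to known disjoint regions that together enclose no cavity, then the cross-covariance between the fields of any two regions separated by a plane is uniquely determined. This holds for any spatial profile and rank of the activity, and for any uncorrelated background. For a network of finitely many dipoles, the locations need not be known and the background may be arbitrarily correlated up to a known distance $\rho$. Every link longer than $\rho$ is then determined.

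We also obtain rates in a spherical model of radius $r$, with $n$ independent Gaussian samples, known noise level, bounded source covariance and a known number of nodes. A global minimizer of the empirical Bayesian cost recovers a link of length $d$ at rate $n^{-1/2}$ when $\rho=0$. When $\rho>0$ the rate is $n^{-\beta/2}$ up to logarithms, where $\beta=\log(d/\rho)/\log(2r/\rho)$. For links centered in the head, no estimator has a better exponent.

## I. Introduction

Magnetoencephalography (MEG) and electroencephalography (EEG) are fast enough to follow the interactions between brain areas, but they observe those areas only through a heavily mixed signal. The usual model is

$$B=LS+\mathcal E, \tag{1}$$

where $B$ holds $n$ samples from $d_b$ channels, $S$ holds the source currents, $L$ is the lead-field matrix and $\mathcal E$ is noise. A source covariance $\Sigma_s$ produces the sensor covariance $\Sigma_b=\Sigma_\epsilon+L\Sigma_sL^T$.

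Wipf and Nagarajan [19] showed that many imaging methods amount to learning $\Sigma_s=\sum_i\gamma_iC_i$ from a set of covariance components. Their empirical Bayesian estimator, $\gamma$-MAP, minimizes (under a flat hyperprior)

$$\mathcal L=\operatorname{trace}\left[C_b\Sigma_b^{-1}\right]+\log|\Sigma_b|,\qquad C_b=n^{-1}BB^T. \tag{2}$$

Their localization guarantees concern a single dipole or uncorrelated dipoles. They point out the lack of theory for complex, correlated, noisy configurations [19, Section III-B], and they distinguish locating correlated sources from estimating the correlations themselves [19, Section VI-A].

Behind both issues lies a question of identifiability. The whole brain is active, so an adequate component set has a local component with a free weight at every location. Can these infinitely many components imitate a true correlation between distant sources? If they can, then the correlations learned by models such as [5], [14] are decided by the prior.

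Connectivity analysis often proceeds as though they can. Imaginary coherence [10] and orthogonalized envelope correlation [6] avoid leakage by giving up zero-lag coupling; see [9] for a recent review. Even these measures report spurious links near true ones [12]. Geometric correction [18] retains zero-lag coupling and subtracts the modeled leakage of a seed location.

The closest earlier work is PSIICOS [11], which projects the vectorized sensor cross-spectrum away from the dominant directions of the single-source covariances. The idea of filtering leakage in covariance space comes from there, and has an antecedent in covariance differencing for sensor arrays [13]. The PSIICOS projection is numerical, and its rank trades residual leakage against lost signal. Uniqueness theorems for random sources, such as [7], typically assume that all sources are uncorrelated. We know of no earlier identifiability theorem or optimal rate for MEG/EEG source correlations in an unrestricted local background.

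Here we provide both, using the fact that lead fields are gradients of harmonic functions. Several of the tools are classical. Harmonic exponentials come from Calderón [1], and their use for detecting supports from the enclosure method [8]. Holomorphic moments of dipoles are used in [3]. The covariance of uncorrelated sources has the same form as the linearized anisotropic Calderón map [16]. The operator of Section III was suggested by the decomposition of a product of two free fields into spins [4], although that result is not needed in the proofs.

Section II sets up the model. Section III constructs the operator that removes leakage, and Section IV proves identifiability for extended regions and for dipole networks. Section V analyzes $\gamma$-MAP and gives the matching lower bound. Section VI summarizes the results and their limitations. Longer derivations are in the appendices.

## II. Modeling Correlated Sources in the Continuum

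### A. The Source Model

Let $D\subset\mathbb R^3$ be a compact source space with nonempty interior. A *source covariance* is a finite measure $R$ on $D\times D$, with values in the real $3\times3$ matrices, such that the form

$$(f,g)\mapsto\iint f(x)^TR(dx,dy)\,g(y)$$

on continuous real vector fields is symmetric and positive semi-definite. A matrix $\Sigma_s$ on any grid is a special case. We write $\|R\|$ for the total variation, using the Frobenius norm on matrices. For $\rho\ge0$ let

$$U_\rho=\{(x,y)\in D\times D:\ |x-y|\le\rho\}.$$

We call $R$ *uncorrelated* if it is supported in $U_0$. It is then a measure $\Gamma(dx)$ with symmetric matrix values, so power and orientation may vary freely with location. Any sum of components $\gamma_iC_i$ that each occupy a patch of diameter at most $\rho$ is supported in $U_\rho$. The restriction of $R$ to $U_\rho$ is called the *background* and is always unknown.

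Let $H$ be the space of complex harmonic polynomials on $\mathbb R^3$, and $H_N$ the subspace of degree at most $N$. Thus $H\otimes H$ consists of the polynomials $K(x,y)$ that are harmonic in each variable. For any matrix measure $T$ on $D\times D$ and smooth $K$, put

$$\langle T,K\rangle=\sum_{a,b=1}^3\iint\frac{\partial^2K}{\partial x_a\partial y_b}\,T_{ab}(dx,dy). \tag{3}$$

Dot products of complex vectors are bilinear throughout.

### B. What the Sensors Measure

For EEG, let the head $\Omega$ be a smooth bounded domain, divided by finitely many disjoint smooth closed surfaces into compartments of known constant positive conductivity. We assume that $D$ lies inside one compartment and that $\Omega\setminus D$ is connected. The sensor noise covariance is known and can be subtracted.

**Lemma 1:** The covariance of the potential differences on any nonempty open patch of the scalp determines, and is determined by, the values $\langle R,K\rangle$ for $K\in H\otimes H$.

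This is a standard Runge argument, recalled in Appendix A.

For MEG in a spherically symmetric head, the radial field of a current $J$ at a point $a$ on a concentric sensor sphere is proportional to $\int\nabla_x|a-x|^{-1}\cdot(x\times dJ)$ [15]. By analyticity and the multipole expansion, it vanishes on an open patch exactly when $x\times J$ annihilates $\nabla H$. So Lemma 1 holds with $R$ read as the covariance of $x\times J$. This substitution does not enlarge supports, and **all statements about MEG below refer to $x\times J$.**

We call a compactly supported distribution on $\mathbb R^3\times\mathbb R^3$ *silent* if it vanishes on $H\otimes H$. Matrix measures are regarded as distributions through (3). Let

$$\mathcal V=\{\zeta\in\mathbb C^3:\zeta\cdot\zeta=0\},\qquad E_{\zeta,\eta}(x,y)=e^{\zeta\cdot x+\eta\cdot y}.$$

For $\zeta,\eta\in\mathcal V$, every polynomial in $(\zeta\cdot x,\eta\cdot y)$ lies in $H\otimes H$. A silent distribution therefore vanishes on every entire function of these two variables. Two further facts are proved in Appendix A.

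**Lemma 2:** Let $\Phi$ be a compactly supported distribution on $\mathbb R^3\times\mathbb R^3$.

1. Suppose $\Phi(E_{\zeta,\eta})=0$ on a nonempty open subset of $\mathcal V\times\mathcal V$, or $\Phi(E_{\zeta,\bar\zeta})=0$ on a nonempty open subset of $\mathcal V$. Then $\Phi$ is silent.
2. Let $A_1,\dots,A_k$ be disjoint compact sets whose union $A$ has connected complement. If $\Phi$ is silent and supported in $A\times A$, then its part on each $A_i\times A_j$ is silent.

## III. Exact Removal of Leakage

### A. Linear and Quadratic Filters

Correlating the outputs of two fixed spatial filters cannot eliminate leakage. Suppose their real lead fields $f,g$ give zero covariance for every single dipole. Then $(f(x)\cdot e)(g(x)\cdot e)=0$ for all $x\in D$ and all $e$. Hence $|f|^2|g|^2=0$ on $D$, and by analyticity one filter sees no sources at all.

Sums of such products behave differently. Let $\zeta=(1,i,0)$, and consider the measurable moments $\mu_l=\int(\zeta\cdot x)^{l-1}\,\zeta\cdot dJ$ of a zero-mean current. By symmetry of $R$,

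$$\mathrm E\left[\mu_1\mu_3-\mu_2^2\right]=\frac12\iint\big(\zeta\cdot(x-y)\big)^2\,\zeta^TR(dx,dy)\,\zeta . \tag{4}$$

This vanishes for every uncorrelated $R$, responds to zero-lag coupling, and uses only multipoles of order at most three. We next describe all the information that survives an unknown uncorrelated background.

### B. The Leakage Operator

Define

$$\mathcal W=(x-y)\cdot(\nabla_x\times\nabla_y),\qquad \mathcal Q=\mathcal W^3+8\,\mathcal W\,(\nabla_x\cdot\nabla_y). \tag{5}$$

We have $[\Delta_x,\mathcal W]=2\nabla_x\cdot(\nabla_x\times\nabla_y)=0$, and similarly for $\Delta_y$. So $\mathcal Q$ preserves $H\otimes H$, and every $\langle R,\mathcal QK\rangle$ with $K\in H\otimes H$ is determined by the sensor covariance.

**Theorem 1:** Every uncorrelated source covariance $\Gamma$ satisfies $\langle\Gamma,\mathcal QK\rangle=0$ for all $K\in H\otimes H$. Moreover, for any source covariances $R,R'$, the following are equivalent:

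1. $\langle R,\mathcal QK\rangle=\langle R',\mathcal QK\rangle$ for all $K\in H\otimes H$.
2. For each $N$ there are uncorrelated source covariances $\Gamma,\Gamma'$ such that $R+\Gamma$ and $R'+\Gamma'$ agree on $H_N\otimes H_N$.

Thus $\mathcal Q$ removes all leakage, and it discards only what a change of background could imitate at every finite order. The second statement allows backgrounds of any orientation, so this completeness property is claimed for EEG.

*Proof:* Take a real $\xi\neq0$ and orthonormal $e_1,e_2$ with $e_1\times e_2=\xi/|\xi|$. For $\theta\in\mathbb C$ set

$$w_\theta=\frac{i|\xi|}{2}(e_1\cos\theta+e_2\sin\theta),\qquad \zeta=\frac\xi2+w_\theta,\qquad\eta=\frac\xi2-w_\theta, \tag{6}$$

and write $E_\theta=E_{\zeta,\eta}$. Both $\zeta$ and $\eta$ lie in $\mathcal V$. For real $\theta$ we have $\eta=\bar\zeta$, and every nonzero $\zeta\in\mathcal V$ arises in this way.

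Since $\zeta\times\eta=w_\theta\times\xi=-|\xi|\,\partial_\theta w_\theta$ and $\zeta\cdot\eta=|\xi|^2/2$, we obtain

$$\mathcal WE_\theta=-|\xi|\,\partial_\theta E_\theta,\qquad \mathcal QE_\theta=-|\xi|^3(\partial_\theta^3+4\partial_\theta)E_\theta. \tag{7}$$

For uncorrelated $\Gamma$, the matrix $\tilde\Gamma=\int e^{\xi\cdot x}\,\Gamma(dx)$ is symmetric. Hence

$$\langle\Gamma,E_\theta\rangle=\tfrac14\xi^T\tilde\Gamma\xi-w_\theta^T\tilde\Gamma w_\theta .$$

This is a combination of $1$, $\cos2\theta$ and $\sin2\theta$, so (7) gives $\langle\Gamma,\mathcal QE_\theta\rangle=0$. Lemma 2(1), applied to $K\mapsto\langle\Gamma,\mathcal QK\rangle$, proves the first assertion. The implication (2)$\Rightarrow$(1) follows. The converse is proved in Appendix B. ∎

## IV. Identifiability of Zero-Lag Correlations

Some restriction on long-range correlations is unavoidable. By the mean value property, a single dipole has the same EEG as a uniformly polarized spherical shell around it, and the shell is perfectly correlated across its diameter. We consider the two restrictions most common in practice: regions of interest and dipole networks.

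### A. Extended Regions

**Theorem 2:** Let $A_1,\dots,A_k\subset D$ be disjoint compact sets whose union $A$ has connected complement. Let $R,R'$ be source covariances supported in $U_\rho\cup(A\times A)$ that give the same sensor covariance. Fix $i\ne j$ and assume one of the following:

- (a) $\rho=0$, and the convex hulls of $A_i$ and $A_j$ are disjoint.
- (b) Every region has diameter at most $h$, and the convex hulls of $A_i$ and $A_j$ are more than $\rho+k^2h$ apart.

Then

$$\iint_{A_i\times A_j}\nabla u(x)^T\,(R-R')(dx,dy)\,\nabla v(y)=0\qquad\text{for all }u,v\in H. \tag{8}$$

In other words, the data determine the cross-covariance between the sensor signal of region $i$ and that of region $j$, although neither signal is observed separately. Linear $u,v$ give the cross-covariance of the two net dipole moments. In case (a) there is no condition on the number or size of the regions, on the widths of the gaps between them, or on the rank of their activity. The background may occupy all of $D$, including the regions.

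*Proof:* Let $T=R-R'$, which is silent, and let $T_{ij}$ be its restriction to $A_i\times A_j$. We must show that $T_{ij}$ is silent.

(a) Outside $A\times A$, the measure $T$ is a difference of uncorrelated covariances. By Theorem 1, the distribution $K\mapsto\langle T|_{A\times A},\mathcal QK\rangle$ is therefore silent. Because $\mathcal Q$ is a differential operator, this distribution is supported in $A\times A$. Lemma 2(2) shows that $K\mapsto\langle T_{ij},\mathcal QK\rangle$ is silent. By (7),

$$F(\theta):=\langle T_{ij},E_\theta\rangle=c_0+c_+e^{2i\theta}+c_-e^{-2i\theta},\qquad\theta\in\mathbb C.$$

The unit vectors $e_1$ with $e_1\cdot(x-y)>0$ on $A_i\times A_j$ form a nonempty open set. Choose one, with minimum value $c>0$, and take $\xi\perp e_1$ in (6). At $\theta=\pi/2-is$ we have $\operatorname{Re}w_\theta=-\frac12|\xi|\sinh(s)\,e_1$. So as $s\to\infty$,

$$|F(\pi/2-is)|=O\!\left(e^{2s}\exp\left[-\tfrac12c|\xi|\sinh s\right]\right).$$

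This decays faster than any exponential, which forces $c_0=c_\pm=0$. The admissible $\xi$ form an open set, so $\langle T_{ij},E_{\zeta,\bar\zeta}\rangle=0$ on an open subset of $\mathcal V$. Lemma 2(1) applies.

(b) Choose a unit vector $e$ and a number $d>\rho+k^2h$ with $e\cdot(x-y)\ge d$ on $A_i\times A_j$. The values of $|e\cdot(x-y)|$ on $A\times A$ are covered by $[0,h]$ and $k(k-1)/2$ intervals of length $2h$. Their total length is at most $k^2h$, so some $c\in(\rho,d)$ is not among these values. The hyperplane $e\cdot(x-y)=c$ thus splits $U_\rho\cup(A\times A)$ into two compact parts. The far part, where $e\cdot(x-y)>c$, lies in $A\times A$ and contains $A_i\times A_j$.

Let $\zeta_0=e+ie'$, with $e'\perp e$ a unit vector. For $\zeta,\eta\in\mathcal V$ near $\zeta_0$, the function $\zeta\cdot x-\eta\cdot y$ maps the two parts into two fixed disjoint closed rectangles in $\mathbb C$. By Runge's theorem, there are polynomials $f_\nu$ tending uniformly to $1$ on the far rectangle and to $0$ on the other.

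The matrix $f_\nu(\zeta\cdot x-\eta\cdot y)E_{\zeta,\eta}\,\zeta\eta^T$ is the mixed Hessian of an entire function of $(\zeta\cdot x,\eta\cdot y)$, so it integrates to zero against $T$. In the limit, the far part of $T$ annihilates $E_{\zeta,\eta}$. By Lemma 2(1) the far part is silent, and by Lemma 2(2) so is $T_{ij}$. ∎

### B. Dipole Networks at Unknown Locations

Suppose now that $R$ is supported in $U_\rho\cup(X\times X)$ for a finite set $X$ of *nodes*. A *link* is a pair $(p,q)$ with $|p-q|>\rho$ whose cross-covariance $R(\{(p,q)\})$ is nonzero. Perfectly coherent dipoles are allowed.

**Theorem 3:** If two source covariances of this form, with the same $\rho$, give the same sensor covariance, then they have the same links with the same $3\times3$ cross-covariances. If $\rho=0$ and each has at most $k$ nodes, agreement on $H_{2k+3}\otimes H_{2k+3}$ suffices.

The proof uses explicit filters that generalize (4). For an orthonormal frame $e_1,e_2,e_3$, put

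$$\zeta=e_1+ie_2,\qquad\zeta_t=\zeta+2te_3-t^2\bar\zeta .$$

Then $\zeta_t\in\mathcal V$ for all $t$. Given $m\ge3$ and two lists $Y,Y'$, each of at most $2k-1$ points of $D$, define

$$G_t(x,y)=(\zeta\cdot x-\zeta_t\cdot y)^m\prod_{p\in Y}\zeta\cdot(x-p)\prod_{q\in Y'}\zeta_t\cdot(y-q), \tag{9}$$

$$K_t(x,y)=(\zeta\cdot x)(\zeta_t\cdot y)\int_0^1\!\!\int_0^1G_t(sx,s'y)\,ds\,ds'. \tag{10}$$

The function $K_t$ is a double antiderivative of $G_t$ in the variables $(\zeta\cdot x,\zeta_t\cdot y)$. Hence $K_t$, and each of its coefficients in $t$, lies in $H_{m+2k}\otimes H_{m+2k}$, and

$$\langle T,K_t\rangle=\iint G_t(x,y)\,\zeta^TT(dx,dy)\,\zeta_t. \tag{11}$$

We work modulo $t^3$. Let $|f|_*$ be the sum of the absolute values of the coefficients of $1,t,t^2$ in $f$. This norm is submultiplicative. With $\lesssim$ hiding constants independent of $m$, the binomial expansion gives

$$|G_t(x,y)|_*\lesssim m^2\rho^{m-2}\qquad\text{on }U_\rho. \tag{12}$$

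If $\zeta\cdot(p-q)=d>0$ and $G_0(p,q)\neq0$, then $G_t(p,q)$ is invertible modulo $t^3$, and the same expansion gives

$$|G_t(p,q)^{-1}|_*\lesssim m^2d^{-m}. \tag{13}$$

Finally, $\zeta,e_3,\bar\zeta$ form a basis of $\mathbb C^3$. So $|\zeta^TP\zeta_t|_*$ is comparable to $|\zeta^TP|$ for every matrix $P$.

*Proof of Theorem 3:* Let $T$ be the difference of the two covariances, and let $X$ be the union of their node sets, with $|X|\le2k$. Fix $p,q\in X$ with $d=|p-q|>\rho$, and put $P=T(\{(p,q)\})$.

Take $e_1=(p-q)/d$. For all but finitely many choices of $e_2$, the map $x\mapsto\zeta\cdot x$ is injective on $X$. Fix such a choice, and let $Y=X\setminus\{p\}$ and $Y'=X\setminus\{q\}$. Then $G_t$ vanishes on $X\times X$ except at $(p,q)$, where $G_0\neq0$. Since $\langle T,K_t\rangle=0$, equations (11)–(13) give

$$|\zeta^TP|\lesssim m^4\rho^{m-2}d^{-m}.$$

Let $m\to\infty$, or take $m=3$ if $\rho=0$. Then $\zeta^TP=0$. As $P$ is real, $e_1^TP=e_2^TP=0$. A second, nonparallel choice of $e_2$ gives $P=0$. ∎

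## V. Estimation Using $\gamma$-MAP

### A. The Sampling Model

For rates we use a spherical model. The source space $D$ is a centered closed ball of radius $r_0<r$. The channels are the spherical harmonic coefficients, of degrees $1\le l\le N$, of the field on the sphere of radius $r$. There are $d_b=N(N+2)$ channels, with lead fields $\nabla u_\alpha$, where

$$u_\alpha(x)=g_l\,(|x|/r)^l\,Y_\alpha(x/|x|),\qquad c_1/l\le|g_l|\le c_2/l. \tag{14}$$

Here the $Y_\alpha$ are real orthonormal spherical harmonics, $l$ is the degree of $Y_\alpha$, and $c_1,c_2>0$. Concentric-shell EEG and radial MEG have gains of this order. The columns of $B$ are independent zero-mean Gaussian vectors with covariance

$$\Sigma_b(R)=\sigma^2I+\big[\langle R,u_\alpha\otimes u_{\alpha'}\rangle\big]_{\alpha,\alpha'}, \tag{15}$$

where $\sigma>0$ is known.

Fix known values of $\rho$, $k$ and $M$. Let $\mathcal M$ be the set of source covariances with $\|R\|\le M$ that are supported in $U_\rho\cup(X\times X)$ for some $X\subset D$ with $|X|\le k$. In the language of [19], the model has local components everywhere, together with components that couple $k$ movable dipoles.

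The *$\gamma$-MAP estimate* $\hat R$ is any global minimizer of (2) over $\mathcal M$. One exists because $\mathcal M$ is weak-$*$ compact. Since $r_0<r$, the eigenvalues of $\Sigma_b(R)$ are bounded above uniformly in $N$ and $R\in\mathcal M$.

To describe the truth, fix distinct points $x_1,\dots,x_k\in D$ and a set $\mathcal G$ of index pairs that involves every index. Assume $d_{ij}=|x_i-x_j|>\rho$ for $(i,j)\in\mathcal G$. Write $P_{ij}=R(\{(x_i,x_j)\})$. For $\varepsilon>0$, let $\mathcal M^*$ consist of the $R\in\mathcal M$ that have these nodes and satisfy $\|P_{ij}\|_{\mathcal F}\ge\varepsilon$ on $\mathcal G$. The estimator is not given the points, $\mathcal G$ or $\varepsilon$. For $\rho>0$ define

$$\beta_{ij}=\frac{\log(d_{ij}/\rho)}{\log(2r/\rho)}\in(0,1). \tag{16}$$

### B. Analysis of $\gamma$-MAP

**Theorem 4:** Let $N=2k+3$ if $\rho=0$, and $N=2k+\lceil\log n/(2\log(2r/\rho))\rceil$ if $\rho>0$. Uniformly over true covariances in $\mathcal M^*$, the nodes of $\hat R$ can be labeled so that, for each $(i,j)\in\mathcal G$,

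$$|\hat x_i-x_i|+|\hat x_j-x_j|+\|\hat P_{ij}-P_{ij}\|_{\mathcal F}=\begin{cases}O_P\big(n^{-1/2}\big),&\rho=0,\\[2pt]O_P\big(n^{-\beta_{ij}/2}(\log n)^{13}\big),&\rho>0.\end{cases} \tag{17}$$

The proof is in Appendix C. It uses only that $\hat R\in\mathcal M$ has cost no larger than the truth. The result therefore also covers minimization over any smaller model that contains the truth.

When $\rho=0$, the infinite-dimensional background costs nothing in the rate, and a fixed number of channels suffices. When $\rho>0$, each link is recovered with an exponent set by its own length, regardless of the other links. For example, $r=9$ cm, $\rho=1$ cm and $d=12$ cm give the exponent $\beta/2\approx0.43$.

### C. A Matching Lower Bound

**Theorem 5:** Let $k=2$ and $x_1=-x_2$, with $d=|x_1-x_2|>\rho$ and $\varepsilon\le M/14$. There is $c>0$ such that, for all large $n$, all $N$, and every estimator $\tilde P$,

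$$\sup_{R\in\mathcal M^*}\Pr\left[\|\tilde P-P_{12}\|_{\mathcal F}\ge c\,a_n\right]\ge\frac13 .$$

Here $a_n=n^{-1/2}$ if $\rho=0$, and $a_n=n^{-\beta_{12}/2}(\log n)^{-3}$ if $\rho>0$.

The estimator may know the node locations. The construction, given in Appendix D, uses only tangential sources, so it applies to both EEG and MEG. Hence (16) is the best exponent that can be guaranteed for all links of a given length.

## VI. Discussion

A covariance component model with a free weight at every location might be expected to absorb any correlation between sources. For physical lead fields this does not happen, because the local components all satisfy a differential identity that distant coupling violates. The main conclusions are as follows.

- No fixed pair of nontrivial linear filters is free of leakage, but quadratic filters can remove the leakage of uncorrelated sources exactly.
- Under the geometric conditions of Theorem 2, zero-lag cross-covariances between extended regions are identifiable with no sparsity or rank assumption.
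- For finite dipole networks, all links longer than the correlation range of the background are identifiable, so exact data admit no ghost links within this model.
- In the spherical model of Section V, the global $\gamma$-MAP solution localizes correlated dipoles in the presence of noise and whole-brain background activity. Its exponent is optimal in the worst case over links of a given length.

Several limitations remain. The forward model is assumed exact, and MEG is treated only in spherical heads. Theorem 2 is a uniqueness result, for which no rate is claimed. The theorems concern cross-covariances; normalized correlations also require source variances, which we treat as unknown nuisance parameters. Theorem 4 does not provide an efficient search over node locations. Its constants have not been optimized, and performance with real sensor arrays has not been tested.

## Appendix A: Proofs of Lemmas 1 and 2

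We first record a classical fact. Let $s$ be a distribution that annihilates $H$ and is supported in a compact set $A$ with connected complement. By the multipole expansion, its Newtonian potential vanishes near infinity, and hence throughout $\mathbb R^3\setminus A$. Therefore

$$s=\Delta v\quad\text{for a distribution }v\text{ supported in }A. \tag{18}$$

In particular, $s$ annihilates every smooth function that is harmonic near $A$.

*Lemma 1:* For a vector measure $J$ on $D$, let $V$ solve $\nabla\cdot(\kappa\nabla V)=\nabla\cdot J$ with no current through the scalp, where $\kappa$ is the conductivity.

Suppose $V$ is constant on the patch, and normalize the constant to zero. Its Cauchy data then vanish there. By unique continuation and the interface conditions, $V=0$ on the connected set $\Omega\setminus D$. Thus $\nabla\cdot J=\kappa\Delta V$ with $V$ supported in $D$, and $J$ annihilates $\nabla H$. Conversely, if $J$ annihilates $\nabla H$, then (18) supplies a solution $V$ that vanishes outside $D$.

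By the Hahn–Banach theorem, the lead fields of the patch and the real fields in $\nabla H$ have the same closed span in $C(D;\mathbb R^3)$. The form defined by $R$ is continuous on this space, which proves the lemma. ∎

*Lemma 2(1):* The set $\mathcal V\setminus\{0\}$ is a connected complex manifold invariant under conjugation, and $\Phi(E_{\zeta,\eta})$ is holomorphic. Under the first hypothesis it vanishes on $\mathcal V\times\mathcal V$ by the identity theorem.

Under the second, $\Phi(E_{\zeta,\bar\eta})$ is holomorphic in $\zeta$, antiholomorphic in $\eta$, and zero on an open piece of the diagonal $\eta=\zeta$. All its Taylor coefficients there vanish, which gives the same conclusion.

Scaling $\zeta$ and $\eta$ separately shows that $\Phi$ annihilates each $(\zeta\cdot x)^l(\eta\cdot y)^{l'}$. These span $H\otimes H$, since the powers $(\zeta\cdot x)^l$ span a nonzero rotation-invariant subspace of the irreducible space of degree-$l$ harmonics. ∎

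*Lemma 2(2):* Let $\chi_i$ be smooth, equal to $1$ near $A_i$ and to $0$ near the other regions. For $v\in H$, the distribution $f\mapsto\Phi(f\otimes v)$ is supported in $A$ and annihilates $H$. By (18), $\Phi(\chi_iu\otimes v)=0$ for $u\in H$. Repeating the argument in the second variable gives $\Phi(\chi_iu\otimes\chi_jv)=0$. ∎

## Appendix B: Completeness of the Leakage Operator

We prove (1)$\Rightarrow$(2) in Theorem 1. Let $T=R-R'$, and use the coordinates $\zeta=\xi/2+w$, $\eta=\xi/2-w$ on $\mathbb C^3\times\mathbb C^3$. Then $\mathcal V\times\mathcal V$ is the common zero set of

$$q_1=\xi\cdot w,\qquad q_2=w\cdot w+\tfrac14\,\xi\cdot\xi .$$

The polynomial $p_m(\xi,w)=\langle T,(\zeta\cdot x+\eta\cdot y)^m/m!\rangle$ is homogeneous of degree $m$. It is even in $w$ by symmetry of $T$, and it vanishes when $\eta=0$.

By hypothesis and (7), the function $\theta\mapsto\langle T,E_\theta\rangle$ contains only the frequencies $0,\pm2$. Scaling $\xi$ shows that the same is true of each $p_m(\xi,w_\theta)$.

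Among the homogeneous polynomials of degree $m$ that are even in $w$ and equal $p_m$ on $\mathcal V\times\mathcal V$, choose $p$ with the least degree $s$ in $w$. We claim that $s\le2$.

Suppose $s>2$, and let $p^{\rm top}$ be the part of $p$ of degree $s$ in $w$. The coefficient of $e^{-is\theta}$ in $p(\xi,w_\theta)$ is $(i|\xi|/4)^sp^{\rm top}(\xi,e_1+ie_2)$, and it must vanish. Locally the frame $e_1,e_2$ can be chosen to extend holomorphically to complex $\xi$. Using homogeneity in $w$, it follows that $p^{\rm top}$ vanishes on an open subset of the connected four-dimensional complex manifold

$$Z=\{(\xi,w):\ w\ne0,\ w\cdot w=0,\ \xi\cdot w=0\},$$

and hence on all of $Z$.

The closure of $Z$ is the zero set of $w\cdot w$ and $\xi\cdot w$, whose differentials are independent on $Z$. A complete intersection that is generically reduced is reduced [2, Chapter 18]. So these two polynomials generate a radical ideal, and

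$$p^{\rm top}=a\,(w\cdot w)+b\,(\xi\cdot w),$$

where $a,b$ may be taken homogeneous in $\xi$ and in $w$ separately. Then $p-aq_2-bq_1$ is admissible and has smaller degree in $w$. This contradiction proves the claim.

We can therefore write $p=\zeta^T\Gamma_m(\xi)\eta+f(\xi)$, where $\Gamma_m$ is a symmetric matrix of homogeneous polynomials of degree $m-2$. Setting $\eta=0$ shows that $f$ vanishes on $\mathcal V$, so $\xi\cdot\xi$ divides $f$. On $\mathcal V\times\mathcal V$ we have $\xi\cdot\xi=2\,\zeta\cdot\eta$. Thus $f$ can be absorbed into $\Gamma_m$, giving

$$p_m=\zeta^T\Gamma_m(\zeta+\eta)\,\eta\qquad\text{on }\mathcal V\times\mathcal V .$$

Since $D$ has interior, point evaluations on $D$ span the dual of the polynomials of degree at most $2N-2$. So there is a finitely supported measure $\Gamma_*$, with complex symmetric weights, such that

$$\int\frac{(\xi\cdot x)^{m-2}}{(m-2)!}\,\Gamma_*(dx)=\Gamma_m(\xi),\qquad2\le m\le2N .$$

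Placed on the diagonal, $\Gamma_*$ agrees with $T$ on all $(\zeta\cdot x)^l(\eta\cdot y)^{l'}$ with $\zeta,\eta\in\mathcal V$ and $l+l'\le2N$. Hence the two agree on $H_N\otimes H_N$. Because $T$ is real and this space has a real basis, $\operatorname{Re}\Gamma_*$ has the same property. Splitting each weight into positive and negative parts gives $\operatorname{Re}\Gamma_*=\Gamma'-\Gamma$, as required. ∎

## Appendix C: Proof of Theorem 4

We first prove a deterministic stability bound. Constants may depend on the fixed quantities of Section V-A, but not on $N$, $m$, $\delta$ or the backgrounds. For small $\delta>0$ let

$$m=3\quad(\rho=0),\qquad m=\left\lceil\frac{\log(1/\delta)}{\log(2r/\rho)}\right\rceil\quad(\rho>0). \tag{19}$$

**Proposition 1:** Let $R\in\mathcal M^*$, $R'\in\mathcal M$ and $N\ge m+2k$. Suppose $\|\Sigma_b(R)-\Sigma_b(R')\|_{\mathcal F}\le\delta$, with $\delta$ sufficiently small. Then the nodes of $R'$ can be labeled so that, for $(i,j)\in\mathcal G$,

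$$|x_i'-x_i|+|x_j'-x_j|+\|P_{ij}'-P_{ij}\|_{\mathcal F}\lesssim\begin{cases}\delta,&\rho=0,\\ m^{11}\delta^{\beta_{ij}},&\rho>0.\end{cases}$$

*Proof:*

*1) Consistency.* Take any sequence of admissible pairs with $\delta\to0$. Along a subsequence, both measures converge weak-$*$, and the nodes of $R'$ converge as a $k$-tuple. The limits lie in $\mathcal M$. They agree on $H_{2k+3}\otimes H_{2k+3}$ if $\rho=0$, and on $H\otimes H$ otherwise.

For $(i,j)\in\mathcal G$, the point $(x_i,x_j)$ is isolated in the fixed set that supports $R$. So the first limit retains these links. By Theorem 3 the second limit has them too, and its $k$ nodes must be $x_1,\dots,x_k$. Hence, after labeling, $\max_l|x_l'-x_l|\to0$ uniformly as $\delta\to0$.

*2) Isolating a link.* Fix $(i,j)\in\mathcal G$, and write $d,P,P'$ for $d_{ij},P_{ij},P_{ij}'$. Choose three frames with $e_1=(x_i-x_j)/d$ and pairwise nonparallel $e_2$, such that each $x\mapsto\zeta\cdot x$ is injective on the true nodes. For a real vector $v$, any two of the three numbers $|\zeta\cdot v|$ bound $|v|$ up to a constant. The same holds for real matrices, column by column.

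In (9), take $Y=(x_l,x_l')_{l\ne i}$ and $Y'=(x_l,x_l')_{l\neq j}$. By step 1, the bound (13) holds uniformly at $(x_i,x_j)$, and $|x_i'-x_j'|>\rho$.

For $|x|,|y|\le r$ we have $|K_t(x,y)|_*\lesssim m^2(2r)^m$. Also, $K_t$ vanishes when $x=0$ or $y=0$, so it can be expanded in the products $u_\alpha\otimes u_{\alpha'}$. By Parseval's identity and (14), the coefficient matrices of $1,t,t^2$ have Frobenius norm $\lesssim m^4(2r)^m$. Therefore

$$|\langle R-R',K_t\rangle|_*\lesssim\delta\,m^4(2r)^m .$$

Outside $U_\rho$, the function $G_t$ vanishes at all node pairs of $R$ except $(x_i,x_j)$, and at all node pairs of $R'$ except $(x_i',x_j')$. So (11) and (12) give

$$\big|G_t(x_i,x_j)\,\zeta^TP\zeta_t-G_t(x_i',x_j')\,\zeta^TP'\zeta_t\big|_*\lesssim d^m\omega, \tag{20}$$

where

$$\omega=m^4d^{-m}\left[\rho^{m-2}+\delta(2r)^m\right].$$

By (19), $\omega\lesssim\delta$ if $\rho=0$, and $\omega\lesssim m^4(\rho/d)^m\le m^4\delta^{\beta_{ij}}$ if $\rho>0$.

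*3) Locations.* Repeat step 2 with $x_i'$ appended to $Y$. This removes the second term of (20) and multiplies the first by $\zeta\cdot(x_i-x_i')$. Using (13) for the original $G_t$, we get

$$|\zeta\cdot(x_i-x_i')|\,|\zeta^TP|\lesssim m^2\omega .$$

Since $\|P\|_{\mathcal F}\ge\varepsilon$, the quantity $|\zeta^TP|$ is bounded below for at least two of the three frames. Hence $|x_i-x_i'|\lesssim m^2\omega$. Exchanging $i$ and $j$ gives

$$h:=|x_i-x_i'|+|x_j-x_j'|\lesssim m^2\omega .$$

*4) Cross-covariance.* For small $\delta$ we have $h\le1/m$. Differentiating (9) along the segment between the two node pairs then yields

$$|G_t(x_i',x_j')-G_t(x_i,x_j)|_*\lesssim m^3d^mh .$$

Insert this in (20), use $\|P'\|_{\mathcal F}\le M$, and apply (13). For each frame,

$$|\zeta^T(P-P')|\lesssim m^2(\omega+m^3h)\lesssim m^7\omega .$$

This proves the proposition. ∎

It remains to bound the covariance error of $\gamma$-MAP. Write $\Sigma=\Sigma_b(R)$ and $\hat\Sigma=\Sigma_b(\hat R)$. For Gaussian samples,

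$$\mathrm E\,\|\Sigma^{-1/2}C_b\Sigma^{-1/2}-I\|_{\mathcal F}^2=d_b(d_b+1)/n .$$

Fix $a\in(0,1)$. With probability at least $1-a$, this norm is at most $s=d_b\sqrt{2/(an)}$, and $s\to0$.

Up to a term that depends only on the data, (2) equals $\sum_j(\lambda_j-1-\log\lambda_j)$, where $\lambda_j$ are the eigenvalues of $\Sigma_b^{-1}C_b$. On $[1/2,2]$, each summand lies between $(\lambda_j-1)^2/4$ and $(\lambda_j-1)^2$. For large $n$ the sum is therefore at most $s^2$ at $\Sigma$, and so also at $\hat\Sigma$.

This forces the eigenvalues of $\hat\Sigma^{-1}C_b$ into $[1/2,2]$. Hence $\hat\Sigma\preceq2C_b\preceq4\Sigma$ and $\|\hat\Sigma^{-1/2}C_b\hat\Sigma^{-1/2}-I\|_{\mathcal F}\le2s$. It follows that

$$\|\hat\Sigma-\Sigma\|_{\mathcal F}\le9s\,\|\Sigma\|_{\rm op}.$$

Apply Proposition 1 with $\delta=c_a\,d_b\,n^{-1/2}$, for a sufficiently large constant $c_a\ge1$. Since $\delta\ge n^{-1/2}$, the condition $N\ge m+2k$ holds. If $\rho=0$, then $d_b$ is constant. If $\rho>0$, then $m=O(\log n)$ and $d_b=O(\log^2n)$. This gives (17). ∎

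## Appendix D: Proof of Theorem 5

We hide a change in the link by placing a compensating background near its midpoint. Assume first that $\rho>0$. Write $x_1=p$, and choose a unit vector $e\perp p$. Let $\mu$ be the uniform probability measure on the centered sphere of radius $\rho/2$, and let $\Pi(x)$ be the projection orthogonal to $x$.

Let $u$ be a homogeneous harmonic of degree $l\ge1$, and let $\|\cdot\|_a$ be the root mean square on the sphere of radius $a$. Then

$$\|\Pi\nabla u\|_a=\frac{\sqrt{l(l+1)}}{a}\|u\|_a,\qquad|\nabla u(p)|\le2\sqrt l\,\left(\frac{|p|}{a}\right)^{l-1}\|\Pi\nabla u\|_a. \tag{21}$$

The inequality follows from $\|\nabla u\|_a^2\le2\|\Pi\nabla u\|_a^2$ and the addition theorem, applied to the components of $\nabla u$.

The spaces of fields $\Pi\nabla u$ of different degrees are orthogonal in $L^2(\mu)$. By Riesz representation and (21), there are real tangential fields $f_l^\pm$ with $\|f_l^\pm\|_{L^2(\mu)}\le2\sqrt l\,(d/\rho)^{l-1}$ such that, for homogeneous harmonic $u$,

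$$\int f_l^\pm\cdot\nabla u\,d\mu=\begin{cases}e\cdot\nabla u(\pm p),&\deg u=l,\\0,&\text{otherwise.}\end{cases}$$

Let $m=\lceil\log n/(2\log(2r/\rho))\rceil$, and set

$$F(x,y)=\sum_{l+l'\le m}f_l^+(x)f_{l'}^-(y)^T,\qquad\|F\|_{L^2(\mu\otimes\mu)}\le\Lambda:=m^3(d/\rho)^m .$$

Let $\Gamma$ be the measure $\Pi(x)\mu(dx)$ placed on the diagonal. With $\tau=1/(2\Lambda)$, define

$$R_0=\Gamma+ee^T\left[\delta_{(p,p)}+\delta_{(-p,-p)}+\tfrac12\delta_{(p,-p)}+\tfrac12\delta_{(-p,p)}\right],$$

$$R_1=R_0+\tau\,ee^T\left[\delta_{(p,-p)}+\delta_{(-p,p)}\right]-\tau\left[F(x,y)+F(y,x)^T\right]\mu(dx)\mu(dy).$$

Both are positive semi-definite. The dipole pair has correlation at most $1/2+\tau\le1$. On a field $v$, the part carried by the sphere contributes at least $(1-2\tau\Lambda)\|\Pi v\|_{L^2(\mu)}^2=0$.

That part is supported in $U_\rho$, and both total variations are less than $7$. After multiplication by $M/7$, both measures belong to $\mathcal M^*$, and their values of $P_{12}$ differ by $M\tau/7$ in norm.

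By construction, the two sensor covariances agree on channel pairs with $l+l'\le m$. On the other pairs only the dipole term contributes to the difference. By (14) and (21), the sum of $|\nabla u_\alpha(\pm p)|^2$ over the channels of degree $l$ is $\lesssim l^2(d/2r)^{2l}$. So, uniformly in $N$,

$$\|\Sigma_b(R_1)-\Sigma_b(R_0)\|_{\mathcal F}^2\lesssim\tau^2\sum_{s>m}s^5\left(\frac d{2r}\right)^{2s}\lesssim\frac1m\left(\frac\rho{2r}\right)^{2m}\le\frac1{mn}.$$

Both covariances have eigenvalues in a fixed compact subset of $(0,\infty)$. The Kullback–Leibler divergence between the two $n$-sample laws is therefore $O(1/m)$, and their total variation distance $t_n$ tends to zero.

By the two-point argument [17, Chapter 2], any estimator has error at least $M\tau/14$ under one of the two laws, with probability at least $(1-t_n)/2$. Since $\tau\gtrsim n^{-\beta_{12}/2}(\log n)^{-3}$, this proves the case $\rho>0$.

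For $\rho=0$, omit $\Gamma$ and $F$ and take $\tau=c'n^{-1/2}$. The divergence is $O(c'^2)$ uniformly in $N$, so $t_n\le1/3$ for small $c'$, and the same argument applies. ∎
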